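# A Direct Proof of the Margin Bound for Multi-Label Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Lampert's generalization bound for *maximum margin multi-label structured prediction*. It shows that the number of training examples needed to predict subsets of an output set depends only logarithmically on the size of that set. The existing proof specializes the general PAC-Bayesian theorem, which carries most of the work.

We give a short, self-contained proof. A single Gaussian integral is bounded from above by Hoeffding's lemma and from below by translating the variable of integration. A union bound over the labels then gives the result. The argument uses no relative entropy, variational formula or PAC-Bayesian theorem. It yields the original bound with a slightly smaller confidence term, in finite or infinite dimension.

## 1 Introduction

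In *multi-label structured prediction*, the answer for an input is a subset of a very large set $\mathcal Y$, for example the set of all bounding boxes in an image. There are $2^{|\mathcal Y|}$ possible answers, so treating each as a class suggests a sample size linear in $|\mathcal Y|$. Lampert [1, Theorem 1] showed that a logarithmic dependence suffices for thresholded linear scores under the max loss. His proof follows McAllester [2, Section 11.6]: it adds Gaussian noise to the weight vector and applies the PAC-Bayesian theorem.

That theorem controls arbitrary distributions over predictors, whereas the distributions needed here are all translates of one Gaussian. For these, uniformity in the weight vector comes from a change of variables. We fix the notation in Section 2, recall some elementary formulas in Section 3.1, and prove the bound in Section 3.2. Section 3.3 treats infinite-dimensional features and the scale of the costs. In Section 4 we attribute the ingredients and compare with earlier proofs, and Section 5 concludes.

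## 2 Multi-label prediction with Gaussian weights

Let $\mathcal Y$ be a nonempty output set with $|\mathcal Y|<r$, and let $\psi:\mathcal X\times\mathcal Y\to\mathcal H$ be a measurable *joint feature map* with $\|\psi(x,y)\|<s$. The reader may take $\mathcal H=\mathbb R^d$. Section 3.3 shows that the same proof applies to any separable Hilbert space. A weight vector $w$ defines scores and a set-valued predictor,

$$f_w(x,y):=\langle w,\psi(x,y)\rangle,\qquad G_w(x):=\{y\in\mathcal Y: f_w(x,y)>0\}.$$

The *max loss* of predicting $\bar Y$ when $Y$ is correct is $\Delta_{max}(Y,\bar Y):=\max_{y\in Y\ominus\bar Y}\lambda(Y,y)$, where $\ominus$ is the symmetric difference and an empty maximum is $0$. We normalize the costs so that $0\le\lambda\le1$. This normalization is implicit in the bound of [1], see Section 3.3.

The sample $S=\{(x^i,Y^i)\}_{i=1,\dots,n}$, with $n\ge2$, is drawn i.i.d. from a distribution $D$. We put $v^i_y=+1$ for $y\in Y^i$ and $v^i_y=-1$ otherwise. The *risk*, *empirical risk* and *margin loss* are

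$$R(w):=\mathbb E_{(x,Y)\sim D}\,\Delta_{max}(Y,G_w(x)),\qquad R_S(w):=\frac1n\sum_{i=1}^n\Delta_{max}(Y^i,G_w(x^i)),$$

$$\ell(x^i,Y^i,f_w):=\max_{y\in\mathcal Y}\lambda(Y^i,y)\,[\![v^i_yf_w(x^i,y)<1]\!].$$

For a distribution $Q$ over weights we write $L(Q,D):=\mathbb E_{u\sim Q}R(u)$.

The statement in [1] leaves the choice of the distribution $Q_w$ to its proof. As in the argument of [2], we use a unit-variance Gaussian centered at a multiple of $w$:

$$Q_w:=\mathcal N(\alpha_w w,I),\qquad \alpha_w:=s\sqrt{2\ln(rn/\|w\|^2)}\quad\text{for }0<\|w\|^2\le rn. \tag{1}$$

For all other $w$ we set $\alpha_w:=0$. At $w=0$ we read $\|w\|^2\ln(rn/\|w\|^2)$ as $0$.

## 3 Generalization from one Gaussian integral

### 3.1 Elementary formulas

For a real variable $N\sim\mathcal N(0,\nu)$ we use the standard facts

$$\mathbb E\,e^{cN}=e^{c^2\nu/2},\qquad \mathbb E\,e^{cN^2}=(1-2c\nu)^{-1/2}\ \ (2c\nu<1),\qquad \Pr(N\ge\alpha)\le e^{-\alpha^2/(2\nu)}\ \ (\alpha\ge0). \tag{2}$$

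For $g\sim\mathcal N(0,I)$, a vector $a\in\mathcal H$ and a measurable function $\varphi\ge0$, substituting $u=a+g$ in $\int\varphi(u)e^{-\|u\|^2/2}\,du$ gives the *translation formula*

$$\mathbb E\,\varphi(g)=\mathbb E\big[\varphi(a+g)\,e^{-\langle g,a\rangle-\|a\|^2/2}\big]. \tag{3}$$

Finally, *Hoeffding's lemma* [3] states that a random variable $X\in[0,1]$ satisfies

$$\mathbb E\,e^{c(\mathbb EX-X)}\le e^{c^2/8}\quad\text{for all }c\in\mathbb R. \tag{4}$$

Indeed, the logarithm of the left side and its derivative vanish at $c=0$. Its second derivative is the variance of $X$ under a reweighted distribution on $[0,1]$, and so is at most $1/4$.

### 3.2 Generalization bound

**Theorem 1** (Lampert [1]). *Let $0<\sigma<1$. With probability at least $1-\sigma$ over $S$, every $w\in\mathcal H$ for which the right side is defined satisfies*

$$L(Q_w,D)\le\frac1n\sum_{i=1}^n\ell(x^i,Y^i,f_w)+\frac{\|w\|^2}{n}+\left(\frac{s^2\|w\|^2\ln(rn/\|w\|^2)+\ln\frac n\sigma}{2(n-1)}\right)^{1/2}. \tag{5}$$

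*Proof.* Write $Z:=R-R_S$. Let $g\sim\mathcal N(0,I)$ and $t\sim\mathcal N(0,4(n-1))$ be independent of each other and of $S$, and define

$$M(S):=\mathbb E_{t,g}\,e^{tZ(g)}.$$

*Upper bound.* For fixed $t$ and $g$, apply (4) with $c=t/n$ to each of the $n$ independent losses. Exchanging expectations and using (2), we obtain

$$\mathbb E_S\,M(S)\le\mathbb E_t\,e^{t^2/(8n)}=\Big(1-\frac{n-1}{n}\Big)^{-1/2}=\sqrt n.$$

By Markov's inequality, $M(S)\le\sqrt n/\sigma$ with probability at least $1-\sigma$. Fix a sample with this property, which does not refer to any weight vector.

*Lower bound.* Let $w\in\mathcal H$ and $\alpha\ge0$ be arbitrary, and put $a:=\alpha w$ and $z:=\mathbb E_gZ(a+g)$. We translate by (3), apply Jensen's inequality in $g$ with $\mathbb E\langle g,a\rangle=0$, and integrate over $t$:

$$\frac{\sqrt n}{\sigma}\ \ge\ M(S)=\mathbb E_t\mathbb E_g\,e^{tZ(a+g)-\langle g,a\rangle-\|a\|^2/2}\ \ge\ \mathbb E_t\,e^{tz-\|a\|^2/2}=e^{2(n-1)z^2-\|a\|^2/2}. \tag{6}$$

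*Margins.* Fix an example $i$ and call a label $y$ *safe* if $v^i_yf_w(x^i,y)\ge1$. The predictor $G_{a+g}$ can err on a safe label only if $-v^i_y\langle g,\psi(x^i,y)\rangle\ge\alpha$. By (2), this has probability at most $e^{-\alpha^2/(2s^2)}$. If it errs on no safe label, its loss is at most $\ell(x^i,Y^i,f_w)$, and otherwise its loss is at most $1$. Taking a union bound over the labels and averaging over $i$ gives

$$\mathbb E_gR_S(a+g)\le\frac1n\sum_{i=1}^n\ell(x^i,Y^i,f_w)+re^{-\alpha^2/(2s^2)}. \tag{7}$$

Now $L(\mathcal N(a,I),D)=\mathbb E_gR_S(a+g)+z$. Solving (6) for $z$ and adding (7) yields

$$L(\mathcal N(\alpha w,I),D)\le\frac1n\sum_{i=1}^n\ell(x^i,Y^i,f_w)+re^{-\alpha^2/(2s^2)}+\left(\frac{\frac12\alpha^2\|w\|^2+\ln\frac{\sqrt n}{\sigma}}{2(n-1)}\right)^{1/2}. \tag{8}$$

For $0<\|w\|^2\le rn$, the choice $\alpha=\alpha_w$ gives (5), because $\sqrt n\le n$. For $w=0$ no label is safe, so the term $re^{-\alpha^2/(2s^2)}$ can be omitted and (5) follows again. For $\|w\|^2>rn$ we have $L(Q_w,D)\le1<\|w\|^2/n$. □

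Inequality (8) is slightly stronger than the theorem. It has $\ln(\sqrt n/\sigma)$ in place of $\ln(n/\sigma)$. It also holds for all $\alpha$ simultaneously, so the scale in (1) may be replaced by one chosen after seeing the data.

### 3.3 Feature spaces and cost ranges

*Infinite dimension.* Identify an infinite-dimensional separable $\mathcal H$ with $\ell^2$. As usual, $\mathcal N(a,I)$ then denotes the law of $a+g$, where $g$ is a sequence of independent standard normal variables. For a sequence $u$ and $h\in\ell^2$, let $\langle u,h\rangle:=\sum_ju_jh_j$ if the series converges, and $0$ otherwise. This is jointly measurable. For each fixed $h$, the series $\langle g,h\rangle$ converges almost surely and has law $\mathcal N(0,\|h\|^2)$.

Only (3) needs a new justification. For $a\ne0$, put $b:=a/\|a\|$ and $N:=\langle g,b\rangle$. The sequence $g-Nb$ and the variable $N$ are jointly Gaussian and uncorrelated, hence independent. Conditionally on $g-Nb$, formula (3) is the one-dimensional substitution $N\mapsto N+\|a\|$. The proof of Theorem 1 therefore applies unchanged.

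*General costs.* If $0\le\lambda\le\Lambda$, we apply the theorem to $\lambda/\Lambda$. This gives (5) with its last two terms multiplied by $\Lambda$, which implies the printed inequality whenever $\Lambda\le1$.

In [1], $\Lambda$ appears in the assumptions but not in the bound. No choice of $Q_w$ makes that form valid for all $\Lambda$. To see this, take a single label $y$, $\psi\equiv1\in\mathbb R$, $r=s=2$ and $\lambda\equiv\Lambda$, and let $Y$ be $\{y\}$ or $\emptyset$ with equal probability, independently of $x$. Every predictor has risk $\Lambda/2$. With probability $2^{-n}$ all training sets $Y^i$ equal $\{y\}$. In that case $w=1$ has zero margin loss, and the right side of (5) does not depend on $\Lambda$. The unnormalized statement thus fails for $\sigma<2^{-n}$ and large $\Lambda$.

## 4 Related Work

Margin bounds based on Gaussian perturbations of a linear predictor are due to Langford and Shawe-Taylor [4] and McAllester [5]. They were extended to structured outputs in [2] and to sets of structured outputs in [1]. The choice (1) and the margin estimate (7) come from this line of work. Later treatments include Honorio and Jaakkola [6] for structured prediction and Biggs and Guedj [7] for margin bounds in general. Both invoke a general PAC-Bayesian theorem.

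The other ingredients also have a history. Formula (3) is the Cameron–Martin formula [8]. Its combination with Jensen's inequality in (6) is the case of Gaussian translates of the change-of-measure inequality of Donsker and Varadhan [9]. Averaging over the exponent $t$ is the *method of mixtures* [10], which Kuzborskij and Szepesvári [11] and Chugg, Wang and Ramdas [12, Corollary 4.3] have used for PAC-Bayesian bounds. Maurer [13] showed that the $\ln n$ in such bounds can be halved, and the pair of constants $\sqrt n$ and $n-1$ is known from the sub-Gaussian bounds presented in [14]. The improvement in (8) can therefore also be derived from known results. Our contribution is the direct proof.

### 4.1 Comparison with the PAC-Bayesian route

Written out in full, the existing route has four stages before the margin estimate:

1. Bound an exponential moment of a nonlinear function of the true and empirical risks, either their squared difference or their binary relative entropy. This is done by integrating a tail bound [5], by reducing to Bernoulli variables and using Stirling's formula [13], or, most briefly, by a lemma on squares of sub-Gaussian variables [14].
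2. Prove a change-of-measure inequality for arbitrary distributions, in terms of their relative entropy.
3. Use convexity a second time to move the average over predictors inside the nonlinear function. The binary relative entropy version also needs Pinsker's inequality.
4. Compute the relative entropy between two Gaussians.

In our proof the exponent is linear in $Z$. Hoeffding's lemma therefore applies directly, and the square appears by itself when $t$ is integrated out, so stage 3 is not needed. Stages 2 and 4 introduce a relative entropy and then eliminate it again. The substitution in (6) replaces both and produces $\|a\|^2/2$ immediately. The underlying mechanism is still a change of measure, and the margin estimate is unchanged. The saving is that the general theorem, its proof and its specialization are replaced by two displayed lines.

## 5 Summary and Discussion

We have proved the generalization bound for multi-label structured prediction from Hoeffding's lemma and elementary Gaussian integrals. One event, $M(S)\le\sqrt n/\sigma$, controls all weight vectors, because the integral defining $M(S)$ can be recentered at any of them.

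The proof also shows where the size of the output set enters. The two bounds on $M(S)$ hold for every measurable loss with values in $[0,1]$. The labels matter only in the union bound (7), where a factor $r$ is offset by a Gaussian tail. This is why the bound depends on $\ln r$, although there are $2^{|\mathcal Y|}$ possible label sets.
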